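# On the Number of Halfspaces Needed by Iterated Differences of Pseudo-Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-polyhedron is a finite intersection of open or closed halfspaces, and every iterated difference $V=P_1\setminus(P_2\setminus(\dots P_k)\dots)$ of such sets is exactly computable by a two-layered threshold network. Mayoraz (1997) stated that the halfspaces of any basis of $V$ suffice to write such an expression, and that the network needs only essential halfspaces. We disprove both statements and determine the true cost. (i) In each fixed dimension $d\ge2$, for a basis of $m$ halfspaces, the worst-case numbers of terms, of halfspaces and of hidden units are all $\Theta(m^d)$. (ii) If the dimension may grow, the worst-case number of hidden units is $2^{\Theta(m)}$. Even one pseudo-polyhedron, given as a union of $O(d^{1/3})$ partly open orthants, can need $2^{\Omega(d^{1/3})}$ units. (iii) These lower bounds are specific to exact computation. The basis does suffice up to a null set, and it suffices exactly if the $P_i$ are closed or if $V$ is the closure of its interior. Our method also proves that the algorithm of Zwietering, Aarts and Wessels stops on every polyhedral region.

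## 1 Introduction

A perceptron with one hidden layer of threshold units may have to use hyperplanes that are invisible in the region it computes [3, 4]. It is therefore useful to know classes of regions for which this never happens. The iterated differences introduced in [11, 12] were put forward by Mayoraz [8] as such a class.

We use the terminology of [8]. A *halfspace* is a set $\{\ell\ge0\}$ or $\{\ell>0\}$, with $\ell$ affine and nonconstant. For a finite set $\mathcal H$ of closed halfspaces, $\widetilde{\mathcal H}$ consists of its members and their complements. If $V\subset\mathbb R^d$ is a union of intersections of members of $\widetilde{\mathcal H}$, then $V$ is a *region* and $\mathcal H$ is a *basis* of $V$. The halfspaces common to all bases are *essential*.

A network with $N$ hidden units is a function $f=w_0+\sum_{j=1}^N w_j\mathbf 1_{G_j}$, where the $G_j$ are halfspaces and the weights are arbitrary reals. It *computes* $V$ if $f>0$ on $V$ and $f<0$ elsewhere. Strict inequalities cost nothing, since $f$ takes finitely many values. The regions computable with essential halfspaces alone form the class $\overline{\mathcal{LP}}_2$. The iterated differences of pseudo-polyhedra form the class $\widetilde{\mathcal D}$, and those of closed polyhedra form $\mathcal D$.

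Theorem 4 of [8] states that $\widetilde{\mathcal D}$ is recognized by a hull algorithm confined to an arbitrary basis. Corollary 5 there deduces that every $V\in\widetilde{\mathcal D}$ is an iterated difference over any of its bases, and Corollary 6 that $\widetilde{\mathcal D}\subset\overline{\mathcal{LP}}_2$. For a basis of size $m$, this would give at most $m+1$ terms, $m$ halfspaces and $m$ hidden units.

We show that these three statements are false as printed. (The proof of the theorem is deferred in [8] to a longer report, which we have not consulted.) Two questions then arise:

**Q1** How many terms, halfspaces and hidden units can a region of $\widetilde{\mathcal D}$ with a basis of size $m$ require?

**Q2** Under which additional hypotheses is the basis enough?

Theorem 5 answers Q1 up to constant factors in every fixed dimension $d\ge2$. Section 5 treats growing dimension, and Section 6 gives three sufficient conditions for Q2.

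Lower-dimensional faces are responsible for our lower bounds. That they need separate care is familiar from the theory of not necessarily closed polyhedra [1]. For networks with two hidden layers and a linear output, Khalife, Cheng and Basu [6] give upper bounds of $O(p^2)$ units almost everywhere and $O(p^{d+1})$ units exactly, for piecewise constant functions with $p$ pieces. We know of no earlier superlinear lower bound for iterated differences, and of no upper bound in terms of $m$ other than the one refuted here.

## 2 Iterated differences and the hull algorithm

Call the points of $V$ *black* and the others *white*. The empty set counts as monochromatic, and as an iterated difference with no terms.

**Definition 2.1** For $V\in\widetilde{\mathcal D}$, let $K(V)$ be the least number of terms, and $L(V)$ the least number of distinct halfspaces, in an expression of $V$ as an iterated difference of pseudo-polyhedra. Let $N(V)$ be the least number of hidden units in a network computing $V$.

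**Definition 2.2** A *cut* of a convex set $R$ is a halfspace $G$ such that $G\cap R$ is monochromatic. A sequence $G_1,\dots,G_t$, with *remainders* $R_j=R\setminus(G_1\cup\dots\cup G_j)$, is a *peeling* of $R$ if each $G_j$ is a cut of $R_{j-1}$ and $R_t$ is monochromatic.

A peeling of $\mathbb R^d$ is also a peeling of every convex set. Peelings are decision lists [10] whose tests are halfspaces, and the following translation is standard.

**Proposition 1** Let $\mathcal E$ be a family of halfspaces. Then $V$ is an iterated difference of finite intersections of members of $\mathcal E$ if and only if $\mathbb R^d$ has a peeling by complements of members of $\mathcal E$. The shortest peeling has length $L(V)$, and
$$K(V)\le L(V)+1,\qquad N(V)\le L(V).$$

**Proof:** Put $P_{k+1}=\emptyset$. A point is black exactly when the first $P_i$ that misses it has even index. So we obtain a peeling by listing the complements of the halfspaces of $P_1$, then those of $P_2$, and so on, without repetitions.

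Conversely, a peeling splits the space into $t$ removed pieces and a last remainder. Group these into runs of alternating colours, starting with a possibly empty white run. The remainders after all runs but the last are the required $P_i$.

For the network, give $G_j$ the weight $\pm2^{t+1-j}$ according to the colour of its piece, and take $w_0=\pm1$ according to the colour of $R_t$. △

Let $\operatorname{hull}_{\mathcal E}(X)$ be the intersection of the members of $\mathcal E$ that contain $X$. The algorithms of [8, 12] have the following form.

```
Algo(E):  P_0 := R^d;  V_0 := V;  l := 0
          repeat
              if V_l is empty, accept
              if l ≥ 2 and P_l = P_{l-1}, reject
              P_{l+1} := hull_E(V_l);  V_{l+1} := P_{l+1} \ V_l;  l := l+1
```

The $P_l$ decrease. The set $V_l$ is the black part of $P_l$ for even $l$ and its white part for odd $l$. On acceptance, $V$ is the iterated difference of $P_1,\dots,P_l$.

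If $\mathbb R^d$ has a peeling by complements of members of $\mathcal E$, the algorithm never rejects. Indeed, rejection gives a bichromatic set $P$ which is the hull of each of its two colour classes. The complement of the first cut that meets $P$ would contain one of these classes without containing $P$.

Three choices of $\mathcal E$ have been studied.

- The family $\mathcal C$ of all closed halfspaces. Zwietering, Aarts and Wessels [12] proved that $\mathrm{Algo}(\mathcal C)$ accepts exactly $\mathcal D$, and conjectured that it always stops.
- The family $\widetilde{\mathcal C}$ of all halfspaces, proposed in [8] to recognize $\widetilde{\mathcal D}$.
- The family $\widetilde{\mathcal H}$ of a basis, which is the subject of Theorem 4 of [8].

The third choice already fails on a small example.

**Proposition 2** $\mathrm{Algo}(\widetilde{\mathcal H})$ can reject a planar pseudo-polyhedron.

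**Proof:** Let $V=([0,1]\times(0,1))\cup((0,1)\times[0,1])$, the unit square without its corners. It is the part of the closed square where $0<x+y<2$ and $-1<x-y<1$. The eight closed halfplanes bounded by the lines of the four sides form a basis. With this basis, $P_1$ is the closed square, $V_1$ consists of the corners, $P_2=P_1$, and $V_2=V\neq\emptyset$. △

## 3 Contacts

Since the number of unused basis halfspaces does not measure the progress of a peeling, we need another measure. Fix a basis of $V$ of size $m$. Its hyperplanes divide $\mathbb R^d$ into relatively open convex *faces*, each of them monochromatic.

**Definition 3.1** A *contact* is a pair $(F,F')$ of faces of different colours with $F\subset\overline{F'}$. It is *active* in a convex set $R$ if both faces meet $R$. Let $S(R)$ be the union of the faces $F$ over all contacts $(F,F')$ active in $R$. The convex set $R$ is *clean* if $S(R)\subset R$.

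For a contact $(F,F')$ and any $x\in F$, $y\in F'$, the segment $(x,y]$ lies in $F'$.

**Lemma 3**

(a) Every bichromatic convex set has an active contact. Hence every halfspace disjoint from $S(R)$ is a cut of $R$.

(b) Let $G$ be a cut of a clean set $R$, and let $(F,F')$ be active in $R$. Then $F$ misses the interior of $G$, and $F$ is either contained in $G$ or disjoint from it. Removing any family of cuts of $R$ leaves a clean set.

(c) The number $c$ of contacts is at most $\min\{5^m,(6m+1)^d\}$.

**Proof:** (a) The faces divide a segment with endpoints of different colours into finitely many points and open intervals. Some point and an adjacent interval differ in colour, and their faces form a contact. For the second assertion, apply this to the intersection of the halfspace with $R$.

(b) Let $x\in F\subset R$ and $y\in F'\cap R$. The segment $(x,y]$ lies in $R$ and has the colour opposite to that of $x$, so $x$ is not interior to $G$. The affine function defining $G$ is thus nonpositive on $F$. As $F$ is relatively open, this function is either zero throughout $F$ or negative throughout $F$. If the contact is still active after some cuts are removed, then $F$ was contained in none of them, so it is intact.

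(c) Let $\ell_1,\dots,\ell_m$ define the basis. The pair of signs of $\ell_i$ on $F$ and $F'$ is one of $(-,-)$, $(0,-)$, $(0,0)$, $(0,+)$, $(+,+)$. This gives $5^m$.

For the other bound, choose a point $x\in F$ for each contact. Take $\eta>0$ smaller than all the nonzero values $|\ell_i(x)|$, and then $y\in F'$ very close to $x$. The position of $\ell_i(y)$ relative to $-\eta,0,\eta$ determines the pair of signs. So the contacts inject into the faces of an arrangement of $3m$ hyperplanes. The largest number $\phi(h,d)$ of faces of $h$ hyperplanes satisfies $\phi(h,d)\le\phi(h-1,d)+2\phi(h-1,d-1)$, and hence $\phi(h,d)\le(2h+1)^d$. △

The next lemma shows that, however long a given peeling is, a few cuts always make progress.

**Lemma 4** Let $V\in\widetilde{\mathcal D}$, and let $R$ be a clean bichromatic pseudo-polyhedron. Some sequence of at most $d+1$ successive cuts deactivates a contact that is active in $R$.

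**Proof:** Put $S=S(R)$, which is nonempty, and take a peeling $G_1,\dots,G_t$ of $R$. Let $j$ be the first index with $G_j\cap S\ne\emptyset$, or $j=t+1$ if there is none. By Lemma 3, each $G_i$ with $i<j$ is a cut of $R$ itself, and $T=R_{j-1}$ is clean and contains $S$.

*Case 1: some contact $(F,F')$ is active in $R$ but not in $T$.* Since $F\subset T$, the convex sets $F'\cap R$ and $\mathbb R^d\setminus G_i$, $i<j$, have no common point. By Helly's theorem, at most $d+1$ of them already have none. The set $F'\cap R$ is one of these, since the others all contain $S$. So at most $d$ of the cuts $G_i$ deactivate the contact.

*Case 2: the same contacts are active in $R$ and in $T$.* Then $T$ is bichromatic, so $j\le t$. By Lemma 3(b) applied to $T$, the interior of $G_j$ misses $S$. Hence $G_j$ is closed, say $G_j=\{g\ge0\}$, and $T'=T\cap\{g\le0\}$ contains $S$.

Describe $T'$ by finitely many inequalities $e\le0$ or $e<0$, including $g\le0$. Choose $x\in S\cap G_j$ at which as many of these functions as possible vanish. Let $E$ be the set of those that vanish at $x$, and let $A$ be their common zero set. Then $g\in E$, and the functions of $E$ occur only in weak inequalities.

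We claim that $R\cap A$ is monochromatic. Any $y\in S\cap A$ lies in $S\cap G_j$, so by the choice of $x$ all the functions outside $E$ are negative at $y$. A neighbourhood of $y$ in $A$ therefore lies in $T\cap G_j$ and is monochromatic. A contact active in $R\cap A$ would give a point of $S\cap A$ with no such neighbourhood. The claim follows from Lemma 3(a).

Choose $e_1,\dots,e_r\in E$, $r\le d$, with independent linear parts and with common zero set $A$. The halfspaces $\{e_i>0\}$ miss $S$, so they are cuts of $R$. After their removal, $\{e_1+\dots+e_r\ge0\}$ meets the remainder in $R\cap A$, so it is a cut too. The final remainder is clean and does not contain $x$. Every contact $(F,F')$ with $x\in F$ is therefore inactive in it. △

## 4 Main result

**Theorem 5**

(a) If $V\in\widetilde{\mathcal D}$ has a basis of $m$ halfspaces in $\mathbb R^d$, then
$$L(V)\le(d+1)\min\{5^m,(6m+1)^d\}.$$

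(b) For all $d\ge2$ and $n\ge1$, there is an open region $V\in\widetilde{\mathcal D}$ in $\mathbb R^d$ whose essential halfspaces form a basis of size $m=8dn+2d$, and for which
$$K(V)\ge\frac{n^d}{d!},\qquad N(V)\ge\frac{n^d}{d^d}.$$
The bound on the number of terms holds even if the terms are arbitrary convex sets.

Consequently, for fixed $d\ge2$, the maxima of $K$, $L$ and $N$ over the regions of $\widetilde{\mathcal D}$ with a basis of size at most $m$ are all $\Theta(m^d)$.

**Proof of (a):** Start from the clean set $\mathbb R^d$ and apply Lemma 4 as long as the remainder is bichromatic. An inactive contact never becomes active again, so there are at most $c$ rounds. Lemma 3(c) and Proposition 1 give the bound. △

Part (b) follows from Lemmas 6, 7 and 8 below, and the last assertion then follows from Proposition 1. The region is constructed as follows.

Put $\beta=2d$ and $M=\beta^n+1$. Let $1/\varepsilon$ be an integer larger than $(2d+3)\,d^2\,(2n)^{d(d+1)}$. For $1\le i\le d$ and $1\le j\le n$, take
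$$a_{ij}\in\beta^j+\{0,\varepsilon,\dots,1-\varepsilon\}.$$
The choice of these numbers matters only in Lemma 8. Let
$$A_i=\{\pm a_{ij},\ \pm(a_{ij}+\varepsilon)\ :\ 1\le j\le n\}\subset[-M,M].$$
The four values with index $j$ have *level* $j$, and the values $\pm(a_{ij}+\varepsilon)$ are *shifted*. The white set $W$ consists of the following pairwise disjoint compact pieces:

- the set $Y$ of the $(4n)^d/2$ points of $A_1\times\dots\times A_d$ that have an odd number of shifted coordinates;
- for each $i$ and each $a\in A_i$, the *slit* $\{x: x_i=a,\ -5M\le x_k\le-4M\text{ for }k\ne i\}$;
- the cube $Q=[-5M,-4M]^d$.

We set $V=\mathbb R^d\setminus W$. The lower bounds come from $Y$, while the slits and the cube make the basis essential.

**Lemma 6** The region $V$ is in $\widetilde{\mathcal D}$. The halfspaces $\{x_i\ge a\}$ and $\{x_i\le a\}$ for $a\in A_i$, together with the $2d$ halfspaces defining $Q$, form a basis and are all essential.

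**Proof:** Each point of $Y$, each slit and $Q$ is an intersection of the listed halfspaces, so these form a basis. For each listed $H$, a slit or a facet of $Q$ is a white $(d-1)$-dimensional part of $\partial H$ with black points immediately outside $H$. Given another basis, choose a point of this part lying on none of its hyperplanes other than $\partial H$. Only $H$ or its complement can separate this point from the nearby black points outside $H$. So $H$ is essential.

The form $\sum_i x_i$ is at least $-dM$ on $Y$, and at most $(5-4d)M<-dM$ on the rest of $W$. Perturb it slightly to be injective on $Y$. List the components $W_1,W_2,\dots$ of $W$ as follows: the points of $Y$ by decreasing value of this form, then the slits by decreasing $a$, then $Q$.

Let $C_t=\operatorname{conv}(W_t\cup W_{t+1}\cup\cdots)$. Each $W_t$ other than $Q$ is the set of maximizers on $C_t$ of a linear form, namely the perturbed form for a point and $x_i$ for a slit. Hence $W_t=C_t\cap G_t$ for a closed halfspace $G_t$. Cut down to the polytope $C_1$ by black cuts, remove $G_1$, cut down to $C_2$ by black cuts, remove $G_2$, and so on. The last remainder lies in $Q$, so this is a peeling. △

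The next argument adapts to dimension $d$ an idea of Har-Peled and Lidický [5], who showed that a geometrically spaced $n\times n$ grid has $\Omega(n^2)$ convex layers.

**Lemma 7** If $V=P_1\setminus(P_2\setminus(\dots P_k)\dots)$ with all $P_i$ convex, then $k\ge n^d/d!$.

**Proof:** Let $Z$ be a nonempty subset of a product of $r$ of the sets $A_i$, invariant under sign changes of the coordinates. We first show by induction on $r$ that $\operatorname{conv}Z$ has at most $4^r r!$ vertices. This is clear for $r=0$.

Let $u_i$ be the largest value of $|z_i|$ on $Z$, and let $j_i$ be its level. Averaging over sign changes shows that $\operatorname{conv}Z$ contains the points $\pm u_i$ of the $i$-th axis, and hence the set $\{\sum_i|x_i|/u_i\le1\}$. If every coordinate $z_i$ of $z\in Z$ has level below $j_i$, then
$$|z_i|\le\beta^{j_i-1}+1<\beta^{j_i}/d\le u_i/d,$$
so $z$ is interior to that set. Every vertex therefore lies on one of the $4r$ hyperplanes $x_i=a$ with $a$ of level $j_i$. It is also a vertex for the section of $Z$ by that hyperplane, which is invariant in the other $r-1$ coordinates. This completes the induction.

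Put $Y_1=Y$, and obtain $Y_{t+1}$ from $Y_t$ by deleting the vertices of $\operatorname{conv}Y_t$. All these sets are invariant under sign changes. So the number $\tau$ of nonempty ones is at least $|Y|/(4^dd!)=n^d/(2\,d!)$.

We may replace $P_i$ by $P_1\cap\dots\cap P_i$, and we put $P_i=\emptyset$ for $i>k$. Then $P_{i+1}$ contains the white points of $P_i$ for odd $i$, and its black points for even $i$. We claim that $Y_t\subset P_{2t}$.

This holds for $t=1$, because $P_1\supset\operatorname{conv}V=\mathbb R^d$. If it holds for $t$, the black set $(\operatorname{conv}Y_t)\setminus Y$ lies in $P_{2t+1}$. Since $Y$ is finite, each point of $Y_{t+1}$ lies between two points of this black set. It is thus a white point of $P_{2t+1}$, and it belongs to $P_{2t+2}$. This proves the claim, and so $k\ge2\tau$. △

Baum [2] bounded the number of hidden units from below by using close pairs of points of opposite colours. On a grid, one hyperplane can separate many such pairs. We use instead small cubes coloured by parity, on which a unit contributes only if it depends on every coordinate.

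**Lemma 8** The numbers $a_{ij}$ can be chosen so that $N(V)\ge n^d/d^d$.

**Proof:** For $J\in\{1,\dots,n\}^d$ and $b\in\{0,1\}^d$, let $q(J,b)$ be the point with coordinates $a_{iJ_i}+\varepsilon b_i$. Call these $(2n)^d$ points *corners*. A corner is black exactly when $|b|=\sum_i b_i$ is even. Put
$$D_Jf=\sum_b(-1)^{|b|}f(q(J,b)),$$
and say that a halfspace $G$ *splits* $J$ if $D_J\mathbf 1_G\ne0$.

If $f$ computes $V$, then $D_Jf>0$ for every $J$, so every $J$ is split by some hidden unit. It suffices to choose the $a_{ij}$ so that no halfspace splits more than $d^d$ indices.

Let $\pi_i$ be the projection that deletes coordinate $i$. A *coincidence* consists of a coordinate $i$ and corners $q,q^1,\dots,q^r$, with $1\le r\le d$, such that:

1. the level of $q_i$ differs from the levels of $q^1_i,\dots,q^r_i$;
2. the points $\pi_iq^s$ are affinely independent, and $\pi_iq=\sum_s\lambda_s\pi_iq^s$ with $\sum_s\lambda_s=1$;
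3. $|q_i-\sum_s\lambda_sq^s_i|\le(d+1)\varepsilon$.

Choose the $a_{ij}$ independently and uniformly. Fix $i$, $r$ and labels $(J,b)$ for the $r+1$ corners, subject to condition 1. Condition on all the variables except the one occurring in $q_i$. This determines whether condition 2 holds and, if it does, the value of $\sum_s\lambda_sq_i^s$. At most $2d+3$ of the $1/\varepsilon$ possible values of $q_i$ then satisfy condition 3. There are at most $d^2(2n)^{d(d+1)}$ choices of $i$, $r$ and labels. By the choice of $\varepsilon$, some outcome has no coincidence, and we fix such an outcome.

Suppose that $G$, defined by $\ell(x)=\sum_i\gamma_ix_i-\gamma_0$, splits more than $d^d$ indices. Let $k$ minimize $|\gamma_k|$ over $1\le k\le d$. If $G$ splits $J$, some edge in direction $k$ of the cube $q(J,\cdot)$ has exactly one endpoint in $G$, since otherwise the terms of $D_J\mathbf 1_G$ would cancel in pairs. Hence $\gamma_k\neq0$, and an endpoint $q_J$ of that edge satisfies
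$$|\ell(q_J)|\le\varepsilon|\gamma_k|\le\varepsilon|\gamma_i|\qquad\text{for all } 1\le i\le d.\tag{1}$$

For some $i$, the entries $J_i$ of the split indices take more than $d$ values. Among the corners $q_J$, choose $q^1,\dots,q^r$ whose images under $\pi_i$ span a simplex of maximal volume in the affine hull of all the $\pi_iq_J$. Then $r\le d$. Barycentric coordinates are ratios of signed volumes, so every $\pi_iq_J$ has coordinates $|\lambda_s|\le1$ with respect to this simplex.

Take $q=q_J$ satisfying condition 1, which is possible because $r\le d$. The points $q$ and $\sum_s\lambda_sq^s$ differ only in coordinate $i$, so (1) gives
$$|\gamma_i|\,\Big|q_i-\sum_s\lambda_sq_i^s\Big|=\Big|\ell(q)-\sum_s\lambda_s\ell(q^s)\Big|\le(d+1)\varepsilon|\gamma_i|.$$
This is a coincidence, a contradiction. △

This completes the proof of Theorem 5.

**Corollary 9** In every dimension $d\ge2$, $\widetilde{\mathcal D}\not\subset\overline{\mathcal{LP}}_2$. This remains so among regions that are unions of full-dimensional pseudo-polyhedra and have a unique minimal basis.

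**Proof:** By De Morgan's laws, the region $V$ above is a union of intersections of open members of $\widetilde{\mathcal H}$. Its minimal basis is unique by Lemma 6. For large $n$, it needs more than $m$ hidden units. △

Contacts also settle the conjecture of [12].

**Proposition 10** On any region with a basis of size $m$, both $\mathrm{Algo}(\mathcal C)$ and $\mathrm{Algo}(\widetilde{\mathcal C})$ stop within $3(6m+1)^d+3$ iterations. For $\mathrm{Algo}(\widetilde{\mathcal C})$ and fixed $d\ge2$, the order $m^d$ is attained.

**Proof:** Let $\mathcal E$ be $\mathcal C$ or $\widetilde{\mathcal C}$, and continue the sequence $P_l$ indefinitely. Each step removes a family of cuts, so every $P_l$ is clean. For some $l\in\{0,3,\dots,3c\}$, the same contacts are active in $P_l$ and in $P_{l+3}$. Hence $S=S(P_l)\subset P_{l+3}$.

If $E\in\mathcal E$ contains $S$, then $P_l\setminus E$ is monochromatic by Lemma 3(a). The next two steps take hulls of opposite colours, so $P_{l+2}\subset E$. It follows that
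$$P_{l+2}\subset\operatorname{hull}_{\mathcal E}(S)\subset P_{l+3}\subset P_{l+2},$$
and the algorithm has stopped by iteration $l+3$.

As noted in Section 2, $\mathrm{Algo}(\widetilde{\mathcal C})$ cannot reject the region of Theorem 5(b). By Lemma 7, it cannot accept before iteration $n^d/d!$. △

## 5 Growing dimension

When $d$ is not fixed, exponentially many hidden units can be necessary even for one convex term with a short description. We prove this by relating $N$ to a Boolean complexity measure.

For $x\ge0$, let $z(x)\in\{0,1\}^d$ have $z_i=1$ exactly when $x_i=0$. For $\varphi:\{0,1\}^d\to\{0,1\}$, put
$$V_\varphi=\{x\ge0:\varphi(z(x))=1\}.$$
This region has a basis of $2d$ halfspaces. A real multilinear polynomial *sign-represents* $\varphi$ if it is positive where $\varphi=1$ and negative where $\varphi=0$. Let $\sigma(\varphi)$ be the least number of nonconstant monomials in such a polynomial.

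**Proposition 11** For every $\varphi$, the region $V_\varphi$ is in $\widetilde{\mathcal D}$, and
$$\sigma(\varphi)/d\ \le\ N(V_\varphi)\ \le\ \sigma(\varphi)+d.$$

**Proof:** For nonempty $I\subset\{1,\dots,d\}$, let $G_I=\{\sum_{i\in I}x_i\le0\}$. Remove the halfspaces $\{x_i<0\}$, and then the $G_I$ in order of decreasing $|I|$. Each $G_I$ removes exactly the points of the orthant whose set of zero coordinates is $I$, so this is a peeling.

On the orthant, $\mathbf 1_{G_I}=\prod_{i\in I}z_i$. One unit per monomial, together with $d$ units $\{x_i<0\}$ of large negative weight, gives the upper bound.

Conversely, let $f$ compute $V_\varphi$. Evaluate it at the points $x(z)$ with coordinates $(1-z_i)\delta^i$, where $\delta>0$ is sufficiently small for $f$. A unit whose hyperplane misses the origin is constant on these points.

Any other unit is defined by a linear form, with support $i_1<\dots<i_r$, say. Its value at $x(z)$ depends only on the first $s$ with $z_{i_s}=0$, or on there being none. The indicators of these events are
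$$z_{i_1}\cdots z_{i_{s-1}}-z_{i_1}\cdots z_{i_s}\qquad\text{and}\qquad z_{i_1}\cdots z_{i_r}.$$
So each unit contributes at most $d$ nonconstant monomials to $f(x(z))$, which sign-represents $\varphi$. △

We use the one-in-a-box theorem of Minsky and Papert [9]: for a Boolean array with $s$ rows of length $4s^2$, every polynomial that sign-represents the predicate "each row contains a 1" has degree at least $s$.

**Corollary 12**

(a) Over all dimensions, the maximum of $N$ on the regions of $\widetilde{\mathcal D}$ with a basis of size at most $m$ is $2^{\Theta(m)}$.

(b) Let $d=8s^3$, and arrange the coordinates in $s$ rows of length $8s^2$. The region
$$U=\bigcup_{i=1}^s\{x\ge0:\ x_{ij}>0\text{ for all }j\}$$
is a single pseudo-polyhedron, and $N(U)\ge2^{s}/d$.

**Proof:** (a) A region with a basis of size $m$ is a cylinder over a section of dimension at most $m$. Theorem 5(a), applied to this section, gives $N\le(m+1)5^m$.

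For the lower bound, let $\varphi$ be parity. The coefficient of $\prod_{i\in I}z_i$ in a multilinear polynomial $p$ is $\sum_{T\subset I}(-1)^{|I|-|T|}p(\mathbf 1_T)$. If $p$ sign-represents parity, all the terms of this sum have the same sign, as observed in [9]. Hence $\sigma(\varphi)=2^d-1$, and $N(V_\varphi)\ge(2^d-1)/d$ with $m=2d$.

(b) The set $U$ is defined by $x\ge0$ and the inequalities $\sum_i x_{i,\rho(i)}>0$, where $\rho$ ranges over all choices of one position in each row. Also $U=V_\varphi$, where $\varphi$ is the negation of "each row of $z$ contains a 1".

We pass from degree to sparsity by the usual random restriction. In each row independently, keep a uniformly random half of the variables and set the others to $0$. A monomial of degree at least $s$ survives with probability at most $2^{-s}$. If $\sigma(\varphi)<2^s$, some restriction leaves a polynomial of degree less than $s$, contrary to the theorem of Minsky and Papert. Now apply Proposition 11. △

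Up to a null set $U$ is an orthant, which needs only $d$ units.

The exponent $1/3$ cannot be raised for unions of polynomially many partly open orthants $\{x\ge0: x_i>0\text{ for }i\in I\}$. A union of $s\ge2$ of them is $V_\varphi$ for a disjunctive normal form $\varphi$ with $s$ terms. Klivans and Servedio [7] proved that such a function is sign-represented in degree $O(d^{1/3}\log s)$. Proposition 11 then gives $N\le d^{O(d^{1/3}\log s)}$.

## 6 When the basis is enough

The conclusions of [8] do hold in several important cases, including that of closed polyhedra. We give an independent proof.

**Proposition 13** Let $V\in\widetilde{\mathcal D}$ have basis $\mathcal H$. Then $V$ agrees almost everywhere with an iterated difference of intersections of members of $\widetilde{\mathcal H}$. The agreement can be made exact, so that $\mathrm{Algo}(\widetilde{\mathcal H})$ accepts $V$, in each of the following cases:

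(i) every nonempty intersection of members of $\widetilde{\mathcal H}$ has an interior point;

(ii) $V$ is the closure of its interior;

(iii) $V\in\mathcal D$.

**Proof:** Faces of different colours are separated by the basis. So for each contact $(F,F')$, some member of $\widetilde{\mathcal H}$ contains $F'$ and misses $F$. Call it a *separator* of the contact. Since $F\subset\overline{F'}$, a separator is open and has $F$ in its boundary.

*Agreement almost everywhere.* Let $P$ be a full-dimensional intersection of members of $\widetilde{\mathcal H}$, initially $\mathbb R^d$. A *wall* is a $(d-1)$-face in the interior of $P$ whose two adjacent $d$-faces differ in colour. An open convex subset of $P$ that meets no wall has one colour almost everywhere, as one sees along generic segments.

Suppose that a wall exists. In a peeling of $\mathbb R^d$, let $G_j$ be the first cut whose closure meets a wall $F$. There is one, since the last remainder is monochromatic. Every point of a wall has a neighbourhood disjoint from the earlier cuts, so the interior of $G_j$ meets no wall. Hence $F\subset\partial G_j$, and some $G\in\widetilde{\mathcal H}$ has the same interior as $G_j$. Both $P\cap G$ and $P\setminus G$ are full-dimensional, and the former has one colour almost everywhere. Replace $P$ by $P\setminus G$.

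No hyperplane is used twice, so eventually no wall remains. Give each removed piece, and the last remainder, the colour it has almost everywhere. By Proposition 1, this defines an iterated difference $V'$ over $\widetilde{\mathcal H}$ that equals $V$ almost everywhere.

*Case (i).* The symmetric difference of $V$ and $V'$ is a null set and a union of intersections of members of $\widetilde{\mathcal H}$. It is therefore empty.

*Case (ii).* Every wall is black, so it forms a contact with its white neighbour. Using the separator of this contact or its complement, we can take $G$ open when its piece is white and closed when its piece is black.

A black piece is convex, full-dimensional and almost contained in the closed set $V$, so it lies in $V$. A point of a white piece has a neighbourhood that misses the earlier black cuts and, unless the piece is the last remainder, lies in the cut of that piece. This neighbourhood misses $V'$, and hence the interior of $V$. So the point is not in $V$, and $V=V'$.

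*Case (iii).* Let $P$ be a bichromatic intersection of members of $\mathcal H$. It suffices to find an open member of $\widetilde{\mathcal H}$ that meets $P$ and is a cut of $P$, since we can then remove it and repeat. The set $P$ is a union of faces, hence clean. It has a peeling by open halfspaces $G_j$, with remainders $R_j$.

Work in the affine hull of $P$. Call the faces in $P$ of dimension $\dim P$ *cells*. Call a contact $(F,F')$ *principal* if $F'$ is a cell and $\dim F=\dim P-1$.

Suppose first that principal contacts exist. Let $j$ be the first index at which one of them, $(F,F')$, becomes inactive. By Lemma 3(b), $G_j$ misses the smaller face of every principal contact. So $G_j\cap P$ has one colour almost everywhere. The set $R_{j-1}$ contains $F$ and a point $y\in F'$, so it is full-dimensional.

If $x\in G_j\cap P$ is removed at step $i\le j$, then $R_{i-1}\cap G_i\cap G_j$ is full-dimensional and has the colour of $x$. Thus $G_j$ is a cut of $P$. It misses $F$, and since it deactivates the contact, it contains $(x',y]$ for every $x'\in F$. So $F\subset\partial G_j$, and $G_j$ has the same trace on $P$ as a separator of $(F,F')$. This separator is the required cut.

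If there is no principal contact, all cells have the same colour. Let $X\neq\emptyset$ be the part of $P$ of the other colour. The remainders contain $\operatorname{conv}X$ until the first cut $G_i$ that meets $X$, and then $G_i\cap\operatorname{conv}X\subset X$. If no cut meets $X$, then $\operatorname{conv}X\subset X$. In both situations $X$ contains a nonempty relatively open subset of $\operatorname{conv}X$, so some face $F\subset X$ has the same affine hull as $X$.

Choose a cell $F'$ with $F\subset\overline{F'}$. A separator of $(F,F')$ has $F$, and hence all of $X$, in its boundary. It is the required cut. △
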